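# Fewer Epochs than Mistakes: Online Learning by a Minimax Ellipsoid Method

Claude

*Autonomous unpublished manuscript*

## Abstract

In this work, we ask how many epochs a learner with polynomial memory needs to find a linear classifier that fits a data set of margin $\gamma$ in $d$ dimensions, when the size of the data set is unrestricted. Mistake bounds give $O(1/\gamma^2)$ and $O(dL)$ epochs, where $L=\log_2(d/\gamma)$. We improve these to $O(1/\gamma)$ and $\tilde O(d^{2/3}L^{4/3})$, and show that the first bound is optimal when the dimension is large. An example may impose infinitely many constraints. Consequently, a point in the intersection of any number of arbitrary convex sets can be found in $\tilde O(d^{2/3})$ passes, provided the intersection contains a ball of inverse polynomial radius inside the unit ball. The learner is deterministic and knows $d$ and $\gamma$. We count only epochs and the bits kept between examples; the learner is not claimed to run in polynomial time.

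## 1. Introduction

An online learner is usually trained by cycling through the data several times, and a mistake bound limits the number of these epochs. If at most $M$ updates are made, then one of the first $M+1$ epochs has no update, and the classifier of that epoch fits the data. This gives $O(1/\gamma^2)$ epochs for the Perceptron (Novikoff, 1962), and $O(dL)$ epochs for the best cutting-plane learners (Maass & Turán, 1994; Vaidya, 1996). Neither bound depends on the number $n$ of examples. Faster methods are known, but their guarantees depend on $n$. They use sampling (Clarkson, 1995; Assadi et al., 2019), smoothing (Soheili & Peña, 2012; Carmon et al., 2020), or weighted barriers (Liu et al., 2023).

Yang, Jin and Ye (2009) proposed to summarize the consistent classifiers by an ellipsoid, and tested this idea over several epochs. They argued that a learner closer to a Bayesian posterior extracts more from the data. We examine this argument from two viewpoints. (I) *Epoch viewpoint*. A mistake bound credits an entire epoch with one update. It is natural to ask whether a richer summary can guarantee more, while remaining independent of $n$. (II) *Constraint viewpoint*. A structured or robust example imposes exponentially or infinitely many linear constraints, and so does a general convex set. After discretization, $\log n$ can be of order $dL$, so a factor polylogarithmic in $n$ is polynomial in $d$. To our knowledge, no method with polynomial memory was known to take $o(d)$ passes over $d$ or more general convex sets at inverse polynomial accuracy.

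We answer the question with a learner that needs $O(1/\gamma)$ epochs (Theorem 1), or $\tilde O(d^{2/3}L^{4/3})$ epochs (Theorem 2), on data of any size. The first bound is optimal in high dimension (Theorem 4). The starting point is that the mean of an exact posterior is a martingale. A constraint that the posterior accepts during an epoch is unlikely to be violated at the end of it, and we show that even a constraint chosen in hindsight cannot be violated often. An average of the means therefore fits the data. The minimax theorem then removes the need for a prior, at the price of an expensive computation.

Several of our tools are borrowed. Proving a worst-case bound through an arbitrary prior follows (Abernethy et al., 2009; Bubeck et al., 2015). Gaussian perturbation comes from PAC-Bayesian margin analysis (McAllester, 1999; Langford & Shawe-Taylor, 2002). Collecting vectors of large leverage and counting them by a determinant appears in (Cohen et al., 2016; Woodruff & Yasuda, 2022).

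## 2. Multi-Epoch Learning by a Minimax Ellipsoid Method

We first describe the model and a game that captures it. We then present the learner and its two epoch bounds.

### 2.1. Introduction to the Epoch Model and the Probing Game

A data set is a sequence $C_1,\dots,C_n$ of subsets of the unit ball of $\mathbb R^d$. An ordinary example $(x,y)$ is the singleton $\{yx\}$. The data set has *margin* $\gamma\in(0,1/2]$ if some unit vector $u$ satisfies $a^\top u\ge\gamma$ for all $a\in\bigcup_iC_i$. A *separator* is a vector $z$ with $a^\top z>0$ for all these $a$.

The learner knows $d$ and $\gamma$. In each epoch it reads every example once, in an arbitrary order. It may perform any computation on its state and the current example. Its *memory* is the number of bits it keeps between examples. Its output is computed from its final state.

**Rounding.** Take the cubic grid whose spacing is the largest power of two not exceeding $\gamma/(16\sqrt d)$, and let $\mathcal G$ be its points in the unit ball. Then $\ln|\mathcal G|=O(dL)$. Replace each $a$ by all vertices of a cell containing $a/2$, and replace $u$ by one vertex of a cell containing $u/2$. The new inner products are at least $\gamma/4-\gamma/16-\gamma^2/256\ge\gamma/8$. By convexity, a separator of the rounded data separates the original data. In proving the upper bounds we therefore rename $\gamma/8$ as $\gamma$, and assume that $u$ and all constraints belong to $\mathcal G$.

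**The game.** Fix a number $p$ of epochs and an accuracy $\delta\in(0,1/4]$. With a sufficiently large absolute constant $C_0$, put

$$D=\lceil C_0dL\rceil,\quad Z_0=100D(D+1),\quad \eta=\frac{\delta}{Z_0},\quad J=\Big\lceil\frac{2Z_0}{\eta}\Big\rceil,\quad m=\Big\lceil\frac{8\ln(4|\mathcal G|)}{\eta^2}\Big\rceil .$$

The adversary holds a hidden target $u\in\mathcal G$. At each time, the learner announces a *probe*, which is a list of $m$ points of $\mathcal G$. The probe *flags* $a\in\mathcal G$ if more than $3\eta m/4$ of its points $x$ satisfy $a^\top x<\gamma$. The adversary then makes one of two moves:

- it *returns* a flagged vector $a$ with $a^\top u\ge\gamma$;
- it *closes* the epoch, which it may do at any time.

The game ends when $p$ epochs have been closed, or with an *overflow* when $J+1$ vectors have been returned. A vector $a\in\mathcal G$ *survives* if, in each epoch, at least one probe does not flag it. The learner *wins* if there is no overflow and some $z$ has $a^\top z>0$ for every survivor $a$. Whether it has won can be read from the history.

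### 2.2. The Minimax Ellipsoid Method (MELLIP)

A *prior* is a distribution over pairs consisting of a target and a deterministic rule for the adversary's moves. The following lemma shows that it suffices to win against a known prior.

**Lemma 1.** *Suppose that for every prior, some strategy of the learner wins with probability at least $1/2$. Then a deterministic learner finds a separator of every data set of margin $\gamma$ in $p$ epochs, using $\mathrm{poly}(d,L,p,1/\delta)$ bits of memory.*

*Proof.* The game is finite. By the minimax theorem, one randomized strategy wins with probability at least $1/2$ against every target and rule. We may implement it by drawing each probe from its conditional distribution given the history (Kuhn, 1953).

For a history $h$ and a point $x\in\mathcal G$, let $V_x(h)$ be the largest probability with which an adversary with target $x$ can defeat this strategy starting from $h$. Put $V_x(h)=0$ if a vector returned in $h$ has $a^\top x<\gamma$. Then $V_x(\emptyset)\le1/2$, and no move of the adversary increases $V_x$. Drawing the next probe preserves the expectation of every $V_x$.

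Run $r=\lceil\log_2|\mathcal G|\rceil+1$ copies of the game, with histories $h_1,\dots,h_r$, and define

$$\Phi=\sum_{x\in\mathcal G}\prod_{i=1}^rV_x(h_i). \tag{1}$$

Initially $\Phi<1$. Whenever a copy needs a probe, some probe does not increase $\Phi$. Algorithm 1 always chooses such a probe.

At the end, the term of (1) for the true target $u$ is a product of zeros and ones, and it is less than one. All returned vectors are valid for $u$, so some copy has won. Every constraint of the data survives in that copy, so the output is a separator. The state consists of $r$ histories, each with at most $J+p+1$ probes. □

**Algorithm 1** The minimax ellipsoid method (MELLIP)

```
INPUT: dimension d, margin γ, number of epochs p, accuracy δ
INITIALIZE: r copies of the probing game; every probe is chosen
            so that the potential (1) does not increase
for epoch = 1, 2, ..., p do
    for each example, and each rounded constraint a of it do
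        for each copy do
            while the copy has not overflowed and its probe flags a do
                return a to the copy and choose its next probe
            end while
        end for
    end for
    close the epoch in every copy that has not overflowed
end for
OUTPUT: a vector that is positive on all survivors of a winning copy
```

We now fix a prior and describe a strategy against it. Time $j$ is the moment after $j$ moves of the adversary. Let $\Pr_j$ and $\mathbb E_j$ denote conditioning on the history at that time. Write $\mu_j$ for the posterior of $u$, and $w_j=\mathbb E_ju$ for its mean. After an overflow, we pad the history with closing moves that carry no information. Let $j_t$ be the time at which epoch $t$ has just been closed, with $j_0=0$.

The strategy keeps a growing list of vectors $v_1,v_2,\dots$. At time $j$ this list defines

$$P_j=\Big(\sum_iv_iv_i^\top\Big)^{-1},\qquad s_j(a)=\sqrt{a^\top P_ja}.$$

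Thus $w_j$ and $P_j$ are the center and the shape of an ellipsoid, and $s_j(a)$ is nonincreasing in $j$. Taking $c_i=v_i^\top P_ja$ gives

$$a=\sum_ic_iv_i,\qquad \|c\|_2=s_j(a). \tag{2}$$

**Algorithm 2** The Bayesian ellipsoid strategy for a given prior

```
INITIALIZE: the list is the standard basis of R^d
for j = 0, 1, 2, ... do
    compute the posterior μ_j
    while some a in G has γ/2 ≤ E_j|aᵀu| < sqrt(aᵀ P a) do
        append v = a / E_j|aᵀu| to the list and update P
    end while
    put ν_j(x) = (1 + Σ_i |v_iᵀx|) μ_j(x)
    announce a probe whose frequencies are within η/4 of those of
        ν_j / ν_j(G) on every set {x : aᵀx < γ} with a in G
end for
```

The required probe exists by Hoeffding's inequality and a union bound over $\mathcal G$. We write $y_+=\max(y,0)$ and $y_-=\max(-y,0)$.

**Lemma 2.** *The list never has more than $D$ vectors. With probability at least $0.99$, there is no overflow, and at every time $j$ every unflagged $a\in\mathcal G$ satisfies*

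$$\mu_j(a^\top u<\gamma)\le\delta,\qquad \mathbb E_j(a^\top u)_-\le\delta s_j(a),\qquad a^\top w_j\ge s_j(a)/2. \tag{3}$$

*Proof.* Each listed vector has norm at most $2/\gamma$, and each appended vector at least doubles $\det P^{-1}$. A list of length $k$ therefore satisfies $2^{k-d}\le(4k/(d\gamma^2))^d$, which gives $k\le D$.

Let $\sigma_i$ be the time at which $v_i$ is listed, and put $f_i(x)=|v_i^\top x|$. Also put $f_0=1$ and $\sigma_0=0$. Then $f_i\le2/\gamma$ and $\sum_xf_i(x)\mu_{\sigma_i}(x)\le1$. Define

$$Z=\sum_{i\ge0}\sum_{x\in\mathcal G}f_i(x)\max_{j\ge\sigma_i}\mu_j(x).$$

By the maximal inequality, a martingale in $[0,1]$ that starts at $\mu$ has expected maximum at most $\mu(1+\ln(1/\mu))$, and this is at most $2\sqrt\mu$. Apply the first bound when $\mu_{\sigma_i}(x)\ge(\gamma/|\mathcal G|)^2$, and the second otherwise. Each $i$ then contributes at most $5+2\ln(|\mathcal G|/\gamma)\le D$ to $\mathbb EZ$. Hence $Z\le Z_0$ with probability at least $0.99$. Assume this event.

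When $a$ is returned at time $j$, the set $\{x:a^\top x<\gamma\}$ has $\nu_j$-mass at least $\eta/2$. Its posterior mass becomes zero and stays zero. The total mass removed in this way is at most $Z$, so at most $2Z_0/\eta\le J$ vectors are returned.

We also have $\nu_j(\mathcal G)\le Z$. An unflagged $a$ therefore satisfies $\nu_j(a^\top x<\gamma)\le\eta Z_0=\delta$, which gives the first inequality of (3). The second follows because (2) implies $|a^\top x|\le s_j(a)\sum_i|v_i^\top x|$. Finally, the first inequality gives $\mathbb E_j|a^\top u|\ge\gamma/2$, so the while loop ensures $\mathbb E_j|a^\top u|\ge s_j(a)$. Hence $a^\top w_j=\mathbb E_j|a^\top u|-2\mathbb E_j(a^\top u)_-\ge s_j(a)/2$. □

Each survivor satisfies (3) at some time in each epoch, but different survivors do so at different times. The next lemma handles all of them together.

Fix $T$ disjoint *blocks*, each consisting of consecutive epochs, and a finite set $O$. For each block $t$, each $o\in O$ and each $g\in\mathbb R^k$, let $E_{t,o}(g)$ be an event that is determined by the end of block $t$ and depends measurably on $g$. Fix $q>0$. On a given play, a distribution $Q$ on $\mathbb R^k$ *exposes* block $t$ if there are $o\in O$ and a time $j$ in the block such that

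$$Q\{g:E_{t,o}(g)\text{ occurs}\}\ge\frac34,\qquad \int\Pr\nolimits_j\big(E_{t,o}(g)\big)\,dQ(g)\le\frac q4. \tag{4}$$

The distribution $Q$ may be chosen after seeing the entire play. Inside $\Pr_j$, the vector $g$ is treated as a constant.

**Lemma 3.** *Fix a distribution $\pi$ on $\mathbb R^k$ and numbers $\beta,\varepsilon>0$. With probability at least $1-\varepsilon$, every $Q$ exposes at most*

$$\frac2\beta\Big(\mathrm{KL}(Q\|\pi)+\ln\frac1\varepsilon+e^\beta|O|qT\Big) \tag{5}$$

*blocks.*

*Proof.* Let $S_t(g)$ indicate that, for some $o$, the event $E_{t,o}(g)$ occurs although its conditional probability was at most $q$ at some time in block $t$. For each $o$, stop at the first such time. This shows that $S_t(g)=1$ has probability at most $|O|q$ given the history before the block. Therefore

$$\mathbb E\exp\Big(\beta\sum_tS_t(g)\Big)\le\exp(e^\beta|O|qT).$$

Integrate over $\pi$ and apply Markov's inequality. Then use the change of measure inequality $\int F\,dQ\le\mathrm{KL}(Q\|\pi)+\ln\int e^Fd\pi$. With probability at least $1-\varepsilon$, the sum $\sum_t\int S_t\,dQ$ is at most half of (5) for every $Q$. If $Q$ exposes block $t$, then (4) and Markov's inequality give $\int S_t\,dQ\ge1/2$. □

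We apply Lemma 3 to a Gaussian perturbation of a survivor. Over $T$ epochs, the center typically moves by $O(1/\sqrt T)$ per epoch. Predicting the effect of such a move on a survivor to accuracy $\gamma$ costs only about $1/(T\gamma^2)$ in relative entropy. This is smaller than $T$ as soon as $T\gg1/\gamma$.

**Theorem 1.** *With suitable $p$ and $\delta$, MELLIP finds a separator of every data set of margin $\gamma$ in $O(1/\gamma)$ epochs, using $\mathrm{poly}(d,1/\gamma)$ bits of memory. Neither bound depends on the number or the size of the examples.*

The proof is given in Appendix A.

### 2.3. Improved Epoch Bound for Small Margins

When $\gamma$ is small, we measure movement in the coordinates $v_i^\top w_j$. These are at most $D$ martingales, each bounded by one in $L^1$. Only about $D/K$ of them ever exceed $K$. In a typical epoch, the others together move a squared distance of about $KD/T$.

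To predict a survivor $a$ to accuracy $\lambda s_j(a)$, we describe its coefficients in (2) accurately on the large coordinates and coarsely on the rest. Up to logarithms, this costs

$$\frac DK+\frac{KD}{T\lambda^2}\approx\frac{D}{\lambda\sqrt T}\qquad\text{for }K=\lambda\sqrt T .$$

The total violation of $a$ is thus about $D/\sqrt T$, in units of $s_j(a)$. A window of $T/L$ epochs supplies enough slack to cancel it when $T^{3/2}\gg DL$.

**Theorem 2.** *Let $L=\log_2(d/\gamma)$. With suitable $p$ and $\delta$, MELLIP finds a separator of every data set of margin $\gamma$ in*

$$O\big((dL^2)^{2/3}\log^2(2dL)\big) \tag{6}$$

*epochs, using $\mathrm{poly}(d,L)$ bits of memory. Neither bound depends on the number or the size of the examples.*

The proof is given in Appendix B. Note that (6) is $o(dL)$ whenever $L\le d/\log^7d$.

### 2.4. Multiple Labels and General Convex Constraints

A multi-label example $(x,Y)$ is the set of vectors $(e_y-e_{y'})\otimes x/\sqrt2$ with $y\in Y$ and $y'\notin Y$. Both theorems apply to it, with $d$ equal to the total number of weights. They also apply to structured examples with exponentially many competing labels, and to examples that must be classified correctly under every perturbation in a given set. The following corollary covers all convex constraints.

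**Corollary 3.** *Let $K_1,\dots,K_n$ be closed convex sets in $\mathbb R^d$ whose intersection contains a ball of radius $\gamma\le1/2$ lying in the unit ball. In the model of Section 2.1, a deterministic algorithm finds a point of the intersection within (6) passes, using $\mathrm{poly}(d,L)$ bits of memory.*

*Proof.* Let $C_i$ consist of all unit vectors $(h,b)\in\mathbb R^{d+1}$ such that $h^\top x+b\ge0$ on $K_i$. This set contains $(0,1)$. Let $x_0$ be the center of the ball, so that $h^\top x_0+b\ge\gamma\|h\|$.

If $\|h\|\ge1/4$, this value is at least $\gamma/4$. Otherwise $|b|>0.96$ and $b\ge-\|h\|$, so $b>0.96$ and the value exceeds $0.7$. Hence the normalization of $(x_0,1)$ has margin at least $\gamma/6$. Theorem 2 gives a separator $(z,\zeta)$. It has $\zeta>0$, and $z/\zeta$ lies in every closed halfspace containing any $K_i$. □

## 3. Evaluation

Our evaluation is analytical. We compare the bounds with earlier ones, and then show that Theorem 1 cannot be improved.

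### 3.1. Baseline Methods

Table 1 lists the bounds for $n$ ordinary examples.

*Table 1.* Epochs needed to separate data of margin $\gamma$

| Method | Epochs | Independent of $n$ |
|---|---|---|
| Perceptron (Novikoff, 1962) | $O(1/\gamma^2)$ | yes |
| Cutting planes (Vaidya, 1996) | $O(dL)$ | yes |
| Linear sketches, allowing deletions (Çekirge et al., 2025) | $O(d^2L)$ | yes |
| Smooth Perceptron (Soheili & Peña, 2012) | $O(\sqrt{\log n}/\gamma)$ | no |
| Ball acceleration (Carmon et al., 2020) | $\tilde O((\log n/\gamma)^{2/3})$ | no |
| Sampling (Assadi et al., 2019) | $O(d\log n)$ | no |
| Interior point (Liu et al., 2023) | $\sqrt d\,L\cdot\mathrm{polylog}(nd)$ | no |
| **Theorem 1** | $O(1/\gamma)$ | yes |
| **Theorem 2** | $\tilde O(d^{2/3}L^{4/3})$ | yes |

For polynomially many ordinary examples, ball acceleration and the interior point method remain better than our bounds. For $n$ general convex sets, summing universal barriers (Nesterov & Nemirovskii, 1994) gives $\tilde O(\sqrt{nd}\,L)$ passes, which is no better than cutting planes once $n\ge d$. Corollary 3 has no such dependence.

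### 3.2. A Matching Lower Bound

**Theorem 4.** *There is an absolute constant $C$ such that the following holds for $\gamma\le1/C$, $S\ge1$ and $d\ge C\gamma^{-3}\log(S/\gamma)$. Suppose a randomized learner with $S$ bits of memory finds a separator, with probability at least $2/3$, on every data set of margin $\gamma$ presented in a fixed order. Then it needs at least $1/(C\gamma)$ epochs. The hard data sets consist of two set-valued examples, or of $\exp(O(\gamma^{-1}\log(S/\gamma)))$ ordinary ones.*

The proof is given in Appendix C. For $d=\lceil\gamma^{-4}\rceil$ and small $\gamma$, the theorem covers any fixed polynomial amount of memory.

## 4. Conclusion

We have shown that the number of epochs can be polynomially smaller than the optimal mistake bound, with polynomial memory and no dependence on the size of the data. In high dimension the optimal number is $\Theta(1/\gamma)$, the square root of the Perceptron bound. For general convex constraints at inverse polynomial accuracy, $\tilde O(d^{2/3})$ passes suffice. We have not shown that the exponent $2/3$ is optimal. We also do not know whether either bound can be attained in polynomial time per example, since MELLIP solves a very large finite game.

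## Appendix A: Proof of Theorem 1

Put $p=T=\lceil4000/\gamma\rceil$ and $\delta=T^{-5}$. By Lemma 1, it suffices to show that Algorithm 2 wins with probability at least $1/2$ against its prior.

Let $\rho=40/\sqrt T$. Call epoch $t$ *tame* if $\|w_j-w_{j_{t-1}}\|\le\rho$ for all $j_{t-1}\le j\le j_t$. Doob's inequality and the orthogonality of martingale increments give

$$\mathbb E\sum_t\max_{j_{t-1}\le j\le j_t}\|w_j-w_{j_{t-1}}\|^2\le4 .$$

The expected number of epochs that are not tame is thus at most $T/400$. With probability at least $0.99$, at least $3T/4$ epochs are tame.

Write $U_t=w_{j_t}-w_{j_{t-1}}$. We apply Lemma 3 with single epochs as blocks, and with

$$O=\tfrac{\gamma}{16}\mathbb Z\cap[-3\rho,3\rho],\qquad E_{t,o}(g)=\{t\text{ is tame and }g^\top U_t\le o\}.$$

Note that $|O|\le T$. Take $q=T^{-3}$, $\beta=\ln T$ and $\varepsilon=0.01$. For $l\ge1$, put

$$\lambda_l=\frac{2^l\gamma}{8},\qquad\theta_l=\frac{\lambda_l}{16\rho\sqrt{\ln T}},\qquad \pi=\sum_{l\ge1}2^{-l}N(0,\theta_l^2I).$$

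With probability at least $0.97$, the bound on tame epochs and the conclusions of Lemmas 2 and 3 all hold. Fix such a play and a survivor $a$.

Let $\Delta_t=\gamma-a^\top w_{j_t}$. In epoch $t$ there is a time $\tau$ at which (3) holds, and then $\mathbb E_\tau(\gamma-a^\top u)_+\le2\delta$. If the epoch is tame, it follows that $\Delta_t\le2\delta+2\rho\le3\rho$.

Fix $l$ with $\lambda=\lambda_l\le3\rho$, and let $Q=N(a,\theta_l^2I)$. For any vector $U$ of norm at most $\rho$,

$$Q\{|(g-a)^\top U|>\lambda/4\}\le2T^{-8}\le q/8. \tag{7}$$

We claim that $Q$ exposes every tame epoch with $\Delta_t\ge\lambda$. Choose $o\in O$ between $a^\top U_t+\lambda/4$ and $a^\top U_t+\lambda/2$. The first condition of (4) follows from (7).

For the second condition, consider a random continuation of the play from time $\tau$, and mark its quantities with a prime. Suppose $E_{t,o}(g)$ occurs in it and $|(g-a)^\top U_t'|\le\lambda/4$. Then $a^\top U'_t\le a^\top U_t+3\lambda/4$, so $\Delta'_t\ge\lambda/4$. By Jensen's and Markov's inequalities, this has probability at most $8\delta/\lambda\le q/8$. Together with (7), this proves the claim.

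We have $\mathrm{KL}(Q\|\pi)\le128\rho^2\lambda^{-2}\ln T+l\ln2$ and $2^l\le T$. By (5), the number of tame epochs with $\Delta_t\ge\lambda$ is at most $256\rho^2/\lambda^2+4\le300\rho^2/\lambda^2$.

Now bound $\Delta_t$ by $2\lambda_l$ when $\lambda_l\le\Delta_t<2\lambda_l$, and by $\gamma/4$ when $\Delta_t<\lambda_1$. The vector $z=\sum_{t\text{ tame}}w_{j_t}$ satisfies

$$a^\top z\ \ge\ \frac{3\gamma}4\cdot\frac{3T}4-\sum_{l\ge1}\frac{600\rho^2}{\lambda_l}\ \ge\ \frac{9\gamma T}{16}-\frac{8\cdot10^6}{\gamma T}\ >\ 0 .$$

Since $z$ does not depend on $a$, the learner wins. □

## Appendix B: Proof of Theorem 2

Put $R=2\lceil\log_2(16\sqrt D/\gamma^2)\rceil$. Then $R=O(L)$, and $R\le D$ when $C_0$ is large. Choose $T=RW$, with $W$ an integer, such that

$$T^{3/2}\ge C\,RD\,\ell^3,\qquad \ell=\ln T. \tag{8}$$

Here $C$ is a sufficiently large absolute constant. This is possible with $T=O((RD)^{2/3}\log^2(RD))$, which is the bound (6). In the rest of the proof, constants in $O(\cdot)$ do not depend on $C$.

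Put $\Gamma=\ell^2D/\sqrt T$. From (8) and $R\le D$, we get

$$W\ge C\ell\,\Gamma,\qquad W\ge C^{2/3}\ell^2. \tag{9}$$

Take $p=3T$ and $\delta=T^{-5}$. A play then has at most $T^{12}$ times. We again show that Algorithm 2 wins with probability at least $1/2$.

Divide the epochs into $T$ blocks of three, and divide the blocks into $R$ *windows* of $W$ blocks. When block $t$ is understood, write $j^0<j^1<j^2<j^3$ for its epoch boundaries. For $j^0\le j\le j^3$, let $U_t(j)\in\mathbb R^D$ have coordinate $v_i^\top(w_j-w_{j^0})$ if $v_i$ is listed by time $j^0$, and zero otherwise.

Let $\lambda_0=2^{-23}$ and $\lambda_1=2^{-15}$. A *level* is a power of two in $[\lambda_0,T]$; there are at most $3\ell$ levels. For a level $\lambda$, define

$$A=2400\ell,\qquad K_\lambda=\min\{\lambda\sqrt T,\,200D\},\qquad \rho_\lambda^2=\frac{AK_\lambda D}{T},\qquad \rho_*^2=\frac{200AD^2}{T}.$$

By (8), we have $K_\lambda\ge1$ and $\rho_\lambda<K_\lambda/2$. Also $\rho_*\le\lambda_0T/100$, and the largest level has $K_\lambda=200D$.

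Call block $t$ *tame* if, at all its times $j$, we have $\|U_t(j)\|\le\rho_*$ and

$$\sum_{i:\ |v_i^\top w_{j^0}|\le K_\lambda/2}U_t(j)_i^2\le\rho_\lambda^2\qquad\text{for every level }\lambda. \tag{10}$$

The sum is over vectors listed by time $j^0$. Let $B_\lambda$ be the set of indices $i$ such that $|v_i^\top w_j|>K_\lambda/2$ at some time $j\ge\sigma_i$.

**Lemma 4.** *With probability at least $0.97$, at most $T/4$ blocks are not tame, and $|B_\lambda|\le AD/(\lambda\sqrt T)$ for every level.*

*Proof.* We have $\mathbb E_{\sigma_i}|v_i^\top u|\le1$, so the maximal inequality gives $\mathbb E|B_\lambda|\le2D/K_\lambda$. With probability at least $0.99$, all levels satisfy $|B_\lambda|\le AD/K_\lambda$. With probability at least $0.99$, the common set $B_\lambda$ of the levels with $K_\lambda=200D$ is empty. These two events give the second assertion.

Fix a level, and write $K=K_\lambda$. Let $\phi(y)=y^2$ for $|y|\le K$, and $\phi(y)=2K|y|-K^2$ otherwise. This function is convex, and $0\le\phi(y)\le2K|y|$. Put

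$$\psi(y',y)=\phi(y')-\phi(y)-\phi'(y)(y'-y)\ge0 .$$

If $|y|\le K/2$, then $\psi(y',y)\ge\min\{(y'-y)^2,K^2/4\}$.

Within block $t$, the process $X_t(j)=\sum_i\psi(v_i^\top w_j,v_i^\top w_{j^0})$ is a nonnegative submartingale, where the sum is over vectors listed by time $j^0$. The linear terms have mean zero, and the values of $\phi$ telescope across blocks. Therefore $\sum_t\mathbb EX_t(j^3)\le2KD$.

Since $\rho_\lambda<K/2$, a failure of (10) at this level implies $\max_jX_t(j)>\rho_\lambda^2$. By the maximal inequality, the expected number of such blocks is at most $2KD/\rho_\lambda^2=2T/A$. Summing over the levels gives at most $T/400$. With probability at least $0.99$, condition (10) thus fails in at most $T/4$ blocks. When $B_\lambda$ is empty at the largest level, (10) also implies $\|U_t(j)\|\le\rho_*$. □

Put $\theta_\lambda=\lambda/(40\rho_\lambda\sqrt\ell)$. Let $\pi$ be the uniform mixture of the distributions $N(0,\theta_\lambda^2I)$ on $\mathbb R^D$ over all levels.

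**Lemma 5.** *Fix a play satisfying the conclusion of Lemma 4, a unit vector $c\in\mathbb R^D$ and a level $\lambda$. There is a distribution $Q_{c,\lambda}$ with*

$$\mathrm{KL}(Q_{c,\lambda}\|\pi)\le O(\Gamma/\lambda)+\ln(3\ell)$$

*and with the following property. Take any block $t$, and any play that agrees with the fixed one up to the start of that block and in which the block is tame. In that play,*

$$Q_{c,\lambda}\Big\{\max_j|(g-c)^\top U_t(j)|>\lambda/4\Big\}\le T^{-12}. \tag{11}$$

*Proof.* Let $Q_{c,\lambda}$ be Gaussian with mean $c$ and independent coordinates. The standard deviation is $\theta_\lambda$ outside $B_\lambda$, and $\theta_\lambda\rho_\lambda/\rho_*$ on $B_\lambda$, where $B_\lambda$ comes from the fixed play. Its relative entropy with respect to $N(0,\theta_\lambda^2I)$ is at most

$$\frac1{2\theta_\lambda^2}+|B_\lambda|\ln\frac{\rho_*}{\rho_\lambda}\ \le\ \frac{800\,\ell AD}{\lambda\sqrt T}+\frac{\ell AD}{\lambda\sqrt T}=O(\Gamma/\lambda).$$

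Passing to the mixture adds at most $\ln(3\ell)$.

The two plays have the same list and center at time $j^0$. Every listed index outside $B_\lambda$ therefore appears in the sum (10). Hence $(g-c)^\top U_t(j)$ has variance at most $2\theta_\lambda^2\rho_\lambda^2=\lambda^2/(800\ell)$. Its absolute value exceeds $\lambda/4$ with probability at most $2T^{-25}$. A union bound over $j$ gives (11). □

We next study a survivor $a$ within one window. Let $s$ be the value of $s_j(a)$ at the start of the window, and put $b(j)=a^\top w_j/s$. Let $c$ be the coefficient vector in (2) at that time, divided by $s$ and padded with zeros. Then $\|c\|=1$, and in each block of the window,

$$b(j)=b(j^0)+c^\top U_t(j). \tag{12}$$

This identity also holds in every continuation from a time in the block. On the event of Lemma 2, every epoch of the window contains a *good time* $\tau$, at which

$$\mathbb E_\tau(a^\top u)_-\le\delta s,\qquad b(\tau)\ge\frac{s_\tau(a)}{2s}\ge0. \tag{13}$$

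In the next two lemmas, we assume the conclusions of Lemmas 2 and 4.

**Lemma 6.** *Outside a further event of probability $0.01$, every survivor and every window satisfy*

$$\sum_{\text{tame blocks of the window}}\big(b(j^1)_-+b(j^2)_-\big)\le3\lambda_0W .$$

*Proof.* Apply Lemma 3 to all $T$ blocks, with $q=T^{-3}$, $\beta=1$, $\varepsilon=0.01$, and

$$O=\{1,2\}\times\big(\tfrac{\lambda_0}4\mathbb Z\cap[-2\rho_*,2\rho_*]\big),\qquad E_{t,(k,o)}(g)=\{t\text{ is tame and }g^\top U_t(j^k)\le o\}.$$

Here $|O|\le T$. In a tame block, (12) and (13) give $b(j^k)\ge-2\rho_*$.

Let $\lambda\le2\rho_*$ be a level, and consider a tame block of the window with $b(j^k)\le-\lambda$ for some $k\in\{1,2\}$. We claim that $Q_{c,\lambda}$ exposes it. Choose an offset $o$ between $c^\top U_t(j^k)+\lambda/4$ and $c^\top U_t(j^k)+\lambda/2$. The first condition of (4) follows from (11).

Let $\tau$ be a good time in the first epoch of the block, and consider a continuation from $\tau$. If the event occurs in it and the error in (11) is at most $\lambda/4$, then the continuation has $b(j^k)\le-\lambda/4$. By (13), this has probability at most $4\delta/\lambda$. Since $4\delta/\lambda_0+T^{-12}\le q/4$, the claim follows.

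Lemmas 3 and 5 bound the number of these blocks by $O(\Gamma/\lambda+\ln\ell)$. This is $O(\Gamma/\lambda)$, because $\lambda\le2\rho_*=O(\Gamma/\ell^{3/2})$. Summing over the levels, the negative parts of size at least $\lambda_0$ total $O(\ell\Gamma)$, which is at most $\lambda_0W$ by (9). The smaller ones total at most $2\lambda_0W$. □

Call a window *regular* if at least half of its blocks are tame. Call it *steady for $a$* if $s_j(a)$ is still at least $s/4$ at its end.

**Lemma 7.** *Outside a further event of probability $0.01$, every survivor $a$ and every regular window that is steady for $a$ satisfy*

$$\sum_{\text{tame blocks of the window}}\big(|b(j^1)|+|b(j^2)|\big)\ge\lambda_1W/4 .$$

*Proof.* Apply Lemma 3 separately to the $W$ blocks of each window, with $|O|=1$, $q=400\lambda_1$, $\beta=1$ and $\varepsilon=0.01/R$. The event $E_t(g)$ is that block $t$ is tame and

$$g^\top\big(U_t(j^2)-U_t(j^1)\big)\le3\lambda_1,\qquad \max_{j^2\le j\le j^3}g^\top\big(U_t(j)-U_t(j^2)\big)\ge\frac1{10}.$$

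Call a tame block *flat* if $|b(j^1)|\le\lambda_1$ and $|b(j^2)|\le\lambda_1$. We claim that $Q_{c,\lambda_1}$ exposes every flat block of the window. By steadiness and (13), $b$ is at least $1/8$ at a good time of the third epoch. Together with (11), this gives the first condition of (4).

For the second condition, consider a continuation from a good time $\tau$ of the second epoch. It has the same value of $b(j^1)$. Suppose that $E_t(g)$ occurs in it and the error in (11) is at most $\lambda_1/4$. Then, in the continuation,

$$b(j^2)\le5\lambda_1,\qquad\max_{j^2\le j\le j^3}b(j)\ge b(j^2)+\frac1{10}-\frac{\lambda_1}2. \tag{14}$$

Write $b(j)=Y_j-N_j$, where $Y_j=\mathbb E_j(a^\top u)_+/s$ and $N_j=\mathbb E_j(a^\top u)_-/s$. Both are nonnegative martingales. By (13), the event $N_{j^2}>\lambda_1$ has probability at most $\delta/\lambda_1$. Outside this event, (14) implies that $Y_{j^2}\le6\lambda_1$ and that $Y$ later reaches $1/12$. By the maximal inequality, this has probability at most $72\lambda_1$. Since $72\lambda_1+\delta/\lambda_1+T^{-12}\le q/4$, the claim follows.

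By Lemmas 3 and 5, the number of flat blocks is at most $2eqW+O(\Gamma+\ell)$. As $2eq<0.07$, this is at most $W/4$ by (9). A regular window therefore has at least $W/4$ tame blocks that are not flat, and each contributes at least $\lambda_1$. □

We now combine the windows. With probability at least $0.94$, the conclusions of Lemmas 2, 4, 6 and 7 all hold. By Lemma 4, the number $R'$ of regular windows is at least $R/2$. Number them $1,\dots,R'$ in order of time, and put

$$z=\sum_{i=1}^{R'}\frac{2^i}{W}\sum_{\substack{\text{tame blocks of}\\\text{regular window }i}}\big(w_{j^1}+w_{j^2}\big).$$

This vector is the same for all survivors.

Fix a survivor $a$. Let $h_i$ be $2^i$ times the value of $s_j(a)$ at the start of regular window $i$. Put $H=\sum_ih_i$, and let $H'$ be the part of this sum coming from windows that are steady for $a$. Since $y=|y|-2y_-$, Lemmas 6 and 7 give

$$a^\top z\ge\frac{\lambda_1}4H'-6\lambda_0H. \tag{15}$$

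As $s_j(a)$ is nonincreasing, we always have $h_{i+1}\le2h_i$. If window $i$ is not steady, then $h_{i+1}\le h_i/2$. Hence

$$H\le h_1+2H'+H/2 .$$

The list contains the standard basis, so $s_j(a)\le1$ and $h_1\le2$. By (3), a survivor has norm at least $\gamma$. Since $\operatorname{tr}P_j^{-1}\le4D/\gamma^2$, it follows that $s_j(a)\ge\gamma^2/(2\sqrt D)$ at all times. The choice of $R$ now gives $H\ge h_{R'}\ge8\ge4h_1$, and therefore $H'\ge H/8$.

Substituting into (15), we obtain $a^\top z\ge(\lambda_1/32-6\lambda_0)H=2\lambda_0H>0$. Thus Algorithm 2 wins, and Lemma 1 completes the proof. □

## Appendix C: Proof of Theorem 4

We reduce from pointer chasing (Nisan & Wigderson, 1993). Alice holds $f_A:[N]\to[N]$ and Bob holds $f_B:[N]\to[N]$. Let $y_0=1$, and let $y_i=f_A(y_{i-1})$ for odd $i$ and $y_i=f_B(y_{i-1})$ for even $i$. Mao et al. (2024, Theorem 1.2 and Corollary 1.3) prove the following. Any public-coin protocol with $k-1$ rounds, in which Alice speaks first, that finds the parity of $y_k$ with probability at least $2/3$ communicates $\Omega(N/k)$ bits.

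Take $k=\lfloor1/(10\gamma)\rfloor-2$ and $N=\lceil C_1k^2(S+1)\rceil$ for a large constant $C_1$. Normalized random sign vectors give unit vectors $\varphi(1),\dots,\varphi(N)$ in dimension $O(k^2\log N)$ whose pairwise inner products are at most $1/(40k)$ in absolute value.

A classifier is a tuple $(z_0,\dots,z_k,\zeta)$, where each $z_i$ has this dimension and $\zeta$ is a scalar. The total dimension is $O(k^3\log N)$, and we pad it to $d$. For every tuple $(v_i)$ of elements of $[N]$, indexed by the odd $i\in[k]$, Alice creates the constraint

$$\sum_{i\text{ odd}}\big(z_i^\top\varphi(f_A(v_i))-z_{i-1}^\top\varphi(v_i)\big)+\zeta/5>0. \tag{16}$$

Bob does the same with $f_B$ and the even indices. He also creates the constraints

$$\zeta>0,\qquad z_0^\top\varphi(1)-4\zeta/5>0,\qquad \zeta/5-z_k^\top\varphi(v)>0\quad\text{for all odd }v. \tag{17}$$

Each block $z_i$ occurs at most once in a constraint. Every coefficient vector thus has norm at most $\sqrt{k+2}$, and we divide it by this number. There are $N^{O(k)}$ constraints, and those of each player can also be regarded as one set-valued example.

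Suppose $y_k$ is even. Set $z_i=\varphi(y_i)$ and $\zeta=1$, which gives a vector of norm $\sqrt{k+2}$. A summand of (16) is zero if $v_i=y_{i-1}$, and is at least $-1/(20k)$ otherwise. All left sides in (16) and (17) are therefore at least $1/10$. The margin is at least $1/(10(k+2))\ge\gamma$.

Suppose $y_k$ is odd. Add the two constraints (16) with $v_i=y_{i-1}$, the second constraint of (17), and the third with $v=y_k$. The sum is $-\zeta/5>0$, which contradicts $\zeta>0$. So there is no separator.

Given a learner with $p$ epochs, the players simulate it using public coins, with Alice's constraints placed first. They pass its state back and forth, and answer "odd" if it exceeds its memory or epoch bound. Each player then computes the output from the final state and checks it against their own constraints. They answer "even" exactly when both checks succeed.

This protocol is correct with probability at least $2/3$. It uses $2p+1$ messages of at most $S+1$ bits each. If $2p+1\le k-1$, it contradicts the pointer chasing bound when $C_1$ is large. Hence $p\ge(k-1)/2=\Omega(1/\gamma)$. □
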